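# Approximation Thresholds for Imputation via Distance Likelihood Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Sun (KDD 2020) impute an incomplete tuple by maximizing a likelihood on its distances to κ complete tuples. They prove that the problem is NP-complete when κ is part of the input. We determine how well it can be approximated when linear distance models and at most c candidates per attribute are given. Quality is measured by the *gain*, which is the log likelihood above its termwise worst case. (1) When κ is part of the input, the threshold is exactly 1/c: a linear number of arithmetic operations attains it, and 1/c + ε is NP-hard. (2) The problem remains NP-hard to approximate for every fixed κ, even with one complete tuple and two candidates per attribute. (3) For fixed κ, a randomized algorithm has ratio 1/2 + Ω(max{1/κ, (log c)/c}), while ratio 1/2 + O((log s)/s) is NP-hard for s = min{κ, c}. The threshold is thus 1/2 + Θ((log c)/c) when c ≤ κ. For instances whose peak log densities are all negative, we also find the optimal replacement for Song and Sun's approximation factor.

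**Keywords:** Data Imputation; Distance Likelihood; Hardness of Approximation; Semidefinite Programming

## 1 INTRODUCTION

A tuple with missing values often mixes numerical and categorical attributes. Song and Sun [12] handle both by regressing distances instead of values. Each complete tuple carries models that predict its distance to another tuple on one attribute from the distances on the others. An imputation is scored by the κ complete tuples whose models give it the highest likelihood.

### 1.1 Challenges

Theorem 1 of [12] states that deciding whether a given likelihood can be reached is NP-complete, provided that κ is an input. Proposition 4 of [12] gives an approximation factor for their algorithm DLM. To our knowledge, neither has been improved. They leave two questions.

(1) Is the problem hard for fixed κ? The experiments in [12] use κ = 5 and κ = 10, which the theorem does not cover.

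(2) How close to the optimum can an efficient algorithm get? The theorem concerns exact solutions only. The factor in the proposition, whenever it is positive, holds for every candidate tuple (Section 2.2).

### 1.2 Proposal

We separate the two choices that an imputation makes: the values to fill in, and the κ tuples that judge them. When κ is an input, we show that nothing beats a derandomized uniform choice of values in the worst case. When κ is fixed, the judging tuples can be enumerated. The likelihood then splits into terms on at most two attributes, and a semidefinite relaxation coordinates the values.

**Example 1.** Let κ = 1, with a single complete tuple (0, …, 0) on m ≥ 4 attributes. The attributes A₁ and A₂ of the incomplete tuple have candidates {0, 1}, and its other values are 0. The models for A₁ and A₂ predict distance 0. Every other model predicts 1 − Δ₁ − Δ₂, where Δₖ is the distance on Aₖ. All variances are 1/2. The filling (x₁, x₂) has total squared residual

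$$x_1^2+x_2^2+(m-2)(x_1+x_2-1)^2 .$$

DLM scores a value of A₁ by letting each model use its most favorable distance on A₂. It therefore sees only x₁², and likewise only x₂² when it scores A₂. It returns (0, 0), with total m − 2, although (0, 1) has total 1.

### 1.3 Contribution

As in [12], the models and candidates are part of the input. All models are linear, and ratios refer to the gain defined in Section 2.2.

(1) We strengthen NP-completeness to an exact approximation threshold. With κ as an input and c candidates per attribute, ratio 1/c is achievable and ratio 1/c + ε is NP-hard (Theorem 1).

(2) We remove the hypothesis on κ. For every fixed κ and c ≥ 2, the problem is NP-hard to approximate, and its threshold for randomized algorithms exceeds 1/2. We determine the excess up to a constant factor when c ≤ κ, and up to a factor O(log κ) otherwise (Theorem 2).

(3) Where the factor of [12] is positive, we replace it by the best possible one (Corollary 3).

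These are worst-case results, and we report no experiments. Proofs are in Appendix A.

## 2 LIKELIHOOD AND GAIN

### 2.1 Distance Models

Let r = {t₁, …, tₙ} be complete tuples over attributes A₁, …, Aₘ. The incomplete tuple has an explicit candidate set Dₖ for each attribute, with |Dₖ| ≤ c. For a complete attribute, Dₖ is a singleton. An *imputation* is a tuple t ∈ D₁ × ⋯ × Dₘ. The distance Δₖ(t, tᵢ) ∈ [0, 1] depends only on the two values of Aₖ.

Each pair (tᵢ, Aₚ) has a linear model with variance $\sigma_{ip}^2>0$ and residual

$$z_{ip}(t)=\Delta_p(t,t_i)-\phi_{ip0}-\sum_{k\ne p}\phi_{ipk}\Delta_k(t,t_i).$$

Write $\beta_{ip}=-\frac12\ln(2\pi\sigma_{ip}^2)$ for its peak log density. Following [12], set

$$\mathcal L(t\mid t_i,A_p)=\beta_{ip}-\frac{z_{ip}(t)^2}{2\sigma_{ip}^2},\qquad \mathcal L(t\mid t_i)=\sum_p\mathcal L(t\mid t_i,A_p),$$

$$\mathcal L(t\mid r)=\max_{S\subseteq[n],\,|S|=\kappa}\ \sum_{i\in S}\mathcal L(t\mid t_i).$$

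Distances, coefficients and variances are rational. Our algorithms treat the $\beta_{ip}$ as given rational numbers. Rounding them to b binary places changes any likelihood by at most $\kappa m2^{-b}$. In our hard instances they are all equal and cancel from the gain.

### 2.2 Gain

A log likelihood may have either sign, so a ratio needs a baseline. Let

$$\alpha_{ip}=\min_t\mathcal L(t\mid t_i,A_p),\qquad \alpha=\min_{i,p}\alpha_{ip},\qquad \beta=\max_{i,p}\beta_{ip}.$$

The *gain* and, when β > α, the *normalized gain* are

$$G(t)=\mathcal L(t\mid r)-\kappa m\alpha,\qquad \widehat G(t)=\frac{G(t)}{\kappa m(\beta-\alpha)}\in[0,1].$$

The gain has the same maximizers t\* as the likelihood. An algorithm has *ratio* γ if its output t′ satisfies G(t′) ≥ γG(t\*), in expectation if it is randomized.

Song and Sun use a lower estimate α₀ ≤ α that depends only on the models:

$$\alpha_0=\min_{i,p}\Big(\beta_{ip}-\frac{M_{ip}^2}{2\sigma_{ip}^2}\Big),\qquad M_{ip}=\max\Big\{1-\sum_{\phi_{ipk}<0}\phi_{ipk},\ \sum_{\phi_{ipk}>0}\phi_{ipk}\Big\}.$$

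Their stated guarantee is $\mathcal L(t'\mid r)\ge(\alpha_0/\beta)\mathcal L(t^*\mid r)$. Since $M_{ip}\ge1$, we always have α₀ < 0, so this factor is positive only when β < 0. In that case every imputation meets the guarantee, because $\kappa m\alpha_0\le\mathcal L(t\mid r)\le\kappa m\beta$.

**Example 2 (Example 1 continued).** Here α = β − 1. The optimal gain is m − 1, while DLM obtains gain 2. Hence DLM has no positive constant ratio, even for κ = 1 and c = 2.

## 3 THRESHOLDS OF DISTANCE LIKELIHOOD MAXIMIZATION

### 3.1 Problem Statement and Results

**Problem 1.** Given r, the candidate sets, the linear models and κ ≤ n, find an imputation of maximum gain.

An NP-hard ratio cannot be achieved in polynomial time unless P = NP, or by a randomized polynomial-time algorithm unless NP ⊆ BPP.

**Theorem 1 (κ as an input).** *Let c ≥ 2.*

*(a) Given the distances between candidates and complete tuples, a deterministic algorithm achieves ratio 1/c in O(nm(m + c)) arithmetic operations.*

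*(b) For all fixed c and ε > 0, it is NP-hard to distinguish* $\widehat G(t^*)\ge1-\varepsilon$ *from* $\widehat G(t^*)\le1/c+\varepsilon$. *This holds with the discrete metric, any fixed common rational variance, and models that either predict 0 or copy one distance.*

*Consequently, every constant ratio above 1/c is NP-hard.*

Let $\gamma_{GW}\approx0.878$ denote the Goemans–Williamson constant.

**Theorem 2 (fixed κ).** *There is an absolute constant γ₀ > 0 such that the following hold for all κ ≥ 1 and c ≥ 2. Put s = min{κ, c}.*

*(a) A randomized algorithm running in* $\binom n\kappa$ *times polynomial time achieves ratio*

$$\tfrac12+\gamma_0\max\{1/\kappa,\ (\ln c)/c\}.$$

*(b) For fixed κ, every constant ratio above 11/12 is NP-hard, even with n = κ and two numerical candidates per incomplete attribute. In particular, the checking problem of [12] is NP-hard for n = κ = 1.*

*(c) For fixed κ and c with s ≥ 8, the ratio* $\frac12+16\ln(2s)/s$ *is NP-hard, even with n = κ and the normalized edit distance of [12].*

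*(d) For fixed κ and c = 2, every constant ratio below* $\gamma_{GW}$ *is achievable in randomized polynomial time. A constant ratio above* $\gamma_{GW}$ *would give one for Max-Cut.*

Parts (a) and (c) give the threshold 1/2 + Θ((log c)/c) for fixed κ ≥ c. They give the same threshold for the case κ = n. The constants are not optimized, and γ₀ is very small.

In part (d), beating $\gamma_{GW}$ for Max-Cut is NP-hard under the Unique Games Conjecture [7, 9]. A recent preprint [11] removes that assumption. None of our other results depends on either.

**Corollary 3.** *Fix c ≥ 2 and R > 1, and let κ be an input. On instances with β < 0 and α₀/β ≤ R, the algorithm of Theorem 1(a) minimizes the positive quantity* $-\mathcal L(t\mid r)$ *within the factor*

$$\frac1c+\Big(1-\frac1c\Big)R .$$

*Every smaller constant factor is NP-hard.*

Thus the factor R of [12] can be improved for each bounded c, and it is optimal when c is unrestricted.

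### 3.2 Hardness Analysis

Our reductions first produce tests and then turn them into models. A *test* of tᵢ is a rational affine function of the distances Δₖ(t, tᵢ) whose value lies in {−1, 0, 1} for every imputation t. The imputation *passes* if the value is 0. Given a distribution over tests for each tᵢ, let val(t) be the average of the κ largest passing probabilities.

**Lemma 4.** *Fix ε > 0 and a rational σ² > 0. Suppose that explicit rational test distributions are given, and that some imputation fails some test of positive probability. In polynomial time we can add complete attributes and define linear models of variance σ² so that* $\beta-\alpha=1/(2\sigma^2)$ *and* $|\widehat G(t)-\mathrm{val}(t)|\le\varepsilon$ *for every t. Each model is zero or the negative of a test.*

The tests come from a theorem of Chan. Let Γ be a finite abelian group. A subgroup C ≤ Γ^q is *pairwise independent* if any two coordinates of a uniform element of C are uniform on Γ².

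An instance consists of disjoint variable sets V₁, …, V_q and a multiset E of constraints. A constraint e specifies variables $v_j^e\in V_j$ and shifts $b_j^e\in\Gamma$ for j ∈ [q]. For an assignment x of elements of Γ to the variables, put $x_e=(x(v_j^e)-b_j^e)_{j\in[q]}$.

**Theorem 5 (Chan [2]).** *Fix q ≥ 3, a proper pairwise independent subgroup C ≤ Γ^q, and ζ > 0. It is NP-hard to distinguish the following cases.*

- *Yes: some x has* $x_e\in C$ *for at least a 1 − ζ fraction of the constraints.*
- *No: for every x, the distribution of* $x_e$ *for uniform e ∈ E is within total variation distance ζ of the uniform distribution on Γ^q.*

This is the form established in the proof of Theorem 1.1 of [2], where all nontrivial characters are shown to have small bias. We have replaced weights by repetitions, at an arbitrarily small cost in total variation.

We use Γ = ℤ_c and q = 2^d with d ≥ 2. Let $C_{c,d}$ consist of the functions $y\mapsto a_0+\sum_{j=1}^d a_jy_j$ on {0, 1}^d, with coefficients in ℤ_c. This proper subgroup has $c^{d+1}$ elements. Two distinct points differ in some coordinate j, and the randomness of a₀ and aⱼ makes the two values uniform and independent.

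## 4 APPROXIMATION WITH PAIRS OF ATTRIBUTES

### 4.1 Likelihood over Pairs

Put $H_{ip}(t)=\mathcal L(t\mid t_i,A_p)-\alpha_{ip}$. A *unary term* is a nonnegative function of one attribute. A *pair term* has the form

$$\tfrac12\big(1+f(t[A_k])\,g(t[A_l])\big),\qquad k\ne l,$$

where f and g take values in [−1, 1].

**Lemma 6.** *Each* $H_{ip}$ *is an efficiently computable nonnegative combination of O(m²) unary and pair terms. In each pair term, f and g are affine functions of Δₖ(·, tᵢ) and Δₗ(·, tᵢ). If c = 2, all terms can be taken to be indicators of equations modulo 2 in at most two variables.*

### 4.2 Approximation Algorithms

**Algorithm 1 (any κ).**

1. Compute $\mathbb E\,\mathcal L(t\mid t_i)$ for each i, where t is a uniformly random imputation.
2. Let S index the κ largest of these expectations.
3. Fix the attributes one at a time. Each time, choose the candidate that maximizes the conditional expectation of $\sum_{i\in S}\mathcal L(t\mid t_i)$.

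For the second algorithm, fix S with |S| = κ, and put $H_S=\sum_{i\in S}\sum_pH_{ip}$. We relax the problem of maximizing $H_S$ using vectors v₀ and $v_{k,a}$, for a ∈ Dₖ, subject to

$$|v_0|=1,\qquad \sum_a v_{k,a}=v_0,\qquad \langle v_{k,a},v_{k,b}\rangle=0\ \ (a\ne b),\qquad \langle v_{k,a},v_{l,b}\rangle\ge0 .$$

Then $\mu_k(a)=|v_{k,a}|^2$ is a distribution on Dₖ. Also, $p_{kl}(a,b)=\langle v_{k,a},v_{l,b}\rangle$ is a joint distribution with marginals μₖ and μₗ. The *relaxed value* of a term is its expectation under μₖ or $p_{kl}$. Maximizing the relaxed value of $H_S$ is a semidefinite program, whose optimum is at least $\max_tH_S(t)$.

Discard the candidates with μₖ(a) = 0. The map $T_kh=\sum_ah(a)v_{k,a}$ is an isometry on L²(μₖ), and

$$\langle T_kf,T_lg\rangle=\mathbb E_{p_{kl}}[fg].\tag{1}$$

Set η = 1/500 and δ = 1/400. The rounding has two modes. Each specifies subspaces Uₖ ⊆ L²(μₖ) of dimension at most N, and a parameter λ.

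| Mode | Uₖ | N | λ |
|---|---|---|---|
| I | span of $\Delta_k(\cdot,t_i)-\mathbb E_{\mu_k}\Delta_k(\cdot,t_i)$, i ∈ S | κ | η² |
| II | all of L²(μₖ) | c | η² ln c |

Put B = N/δ and θ² = λ/B. Let (ψⱼ) be an orthonormal basis of Uₖ. Call a ∈ Dₖ *regular* if $\sum_j\psi_j(a)^2\le B$. By Markov's inequality, the irregular candidates have μₖ-mass at most δ. Define

$$w_{k,a}=\sum_j\psi_j(a)\,T_k\psi_j\quad\text{for regular }a,\qquad w_{k,a}=0\quad\text{otherwise}.$$

**Algorithm 2 (rounding for a given S).**

1. Solve the relaxation, and draw one standard Gaussian vector ξ.
2. For every k and a, compute
$$K_k(a)=\exp\big(\theta\langle w_{k,a},\xi\rangle-\theta^2|w_{k,a}|^2/2\big)-1,\qquad \bar K_k=\mathbb E_{a\sim\mu_k}K_k(a).$$
Let Jₖ be the indicator of $|\bar K_k|\le1$.
3. Independently for each k, choose t[Aₖ] = a with probability
$$\mu_k(a)\big(1+\eta J_k(K_k(a)-\bar K_k)\big).\tag{2}$$

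These probabilities sum to 1, and each is at least (1 − 2η)μₖ(a).

### 4.3 Performance Analysis

**Proposition 7.** *For a uniformly random imputation t,* $\mathbb E\,H_{ip}(t)\ge\frac1c\max H_{ip}$. *Algorithm 1 has ratio 1/c and uses O(nm(m + c)) arithmetic operations.*

**Proposition 8.** *In either mode of Algorithm 2, every term of* $H_S$ *has expectation at least* $\frac12+\frac{\eta^2\theta^2}8$ *times its relaxed value.*

Proposition 7 gives Theorem 1(a). Proposition 8 leads to Theorem 2(a), since θ² = η²δ/κ in mode I and θ² = η²δ(ln c)/c in mode II.

## 5 RELATED WORK

**Distance-based.** The objective and its first hardness proof, a reduction from 3-SAT, are due to Song and Sun [12]. Least squares over binary vectors has long been known to be NP-hard [13], so exact hardness at κ = 1 is the easy part of our results. Boucher, Lo and Lokshtanov [1] study a related joint choice of a consensus string and a subset of input strings, under total Hamming distance.

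**Reduction-based.** The gaps in our reductions originate in the theorems of Chan [2] and Håstad [5]. Creating one object for each constraint and accepting local assignment, as we do in Section A.2, follows Feige et al. [3]. In Section A.4, an exponential-moment argument turns Chan's uniformity into a bound on squared local averages.

**Relaxation-based.** Theorem 2(d) applies the algorithm of Goemans and Williamson [4]. Perturbing sampling probabilities by Gaussian projections follows Håstad [6], whose guarantee is relative to a uniform assignment. Kindler, Kolla and Trevisan [8] use a similar relaxation, with nonnegative inner products and large Gaussian deviations, to obtain ratio Ω((log c)/c) for general binary constraints. Mode II adapts that idea to obtain a logarithmic advantage on top of the constant 1/2. The method of conditional expectations in Algorithm 1 is standard.

## 6 CONCLUSIONS

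For given linear models, the gain has approximation threshold exactly 1/c when κ is an input. Fixing κ leaves the problem NP-hard but raises the threshold above 1/2. The excess has order (log c)/c when c ≤ κ. For c much larger than κ, we show only that it lies between Ω(1/κ) and O((log κ)/κ). Closing this gap remains open, as does the complexity when the models must be fitted to r by a prescribed procedure.

## A PROOFS

### A.1 Proof of Lemma 4

Let m₀ be the original number of attributes, and let each tuple have at most T tests. Take an integer P ≥ (T + m₀ + 1)/ε of polynomial size. Add P + T complete attributes on which all tuples agree. Add one more complete attribute as a key, so that the tuples of r are distinct. Thus m = P + T + m₀ + 1.

For each i, assign each test of probability ω to ⌈ωP⌉ of the constant attributes. There are enough of them. On such an attribute the distance is 0, so taking the negative of the test as the model makes the residual equal to the test. Let all other models be zero. Their residuals are distances and lie in [0, 1].

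All residuals have absolute value at most 1, and some residual attains 1. Hence β − α = 1/(2σ²), and $\widehat G(t)$ is the average of the κ largest values of $1-\frac1m\sum_pz_{ip}(t)^2$.

If t fails the tests of tᵢ with probability Fᵢ, then

$$PF_i\le\sum_pz_{ip}(t)^2\le PF_i+T+m_0+1 .$$

So $\frac1m\sum_pz_{ip}(t)^2$ is within ε of Fᵢ. The same bound carries over to the averages of the κ largest values. ∎

### A.2 Proof of Theorem 1(b) and Corollary 3

Choose d so large that q = 2^d satisfies $c^{d+1}\exp(-2\varepsilon^2q)\le\varepsilon/2$. Apply Theorem 5 with $C=C_{c,d}$ and ζ = ε/(2|C|).

Create an incomplete attribute for each variable, with candidates ℤ_c and the discrete metric. An imputation is then an assignment x. For each e ∈ E and y ∈ C, create a complete tuple $t_{e,y}$. Its value on $v_j^e$ is $y_j+b_j^e$, and its other values are arbitrary. Its test is minus the distance on $v_j^e$, for a uniform j ∈ [q]. Its passing probability is therefore the fraction of coordinates on which $x_e$ and y agree. Set κ = |E|.

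In the Yes case, at least (1 − ζ)κ tuples have passing probability 1. Thus val(x) ≥ 1 − ε for some x.

In the No case, fix x and y. By Hoeffding's inequality, a uniform element of $\mathbb Z_c^q$ agrees with y on more than a 1/c + ε fraction of coordinates with probability at most exp(−2ε²q). Sum over y ∈ C. The number of tuples with passing probability above 1/c + ε is at most

$$|E|\,|C|\,\big(\exp(-2\varepsilon^2q)+\zeta\big)\le\varepsilon\kappa .$$

Hence val(x) ≤ 1/c + 2ε for every x. Lemma 4 and a rescaling of ε prove Theorem 1(b).

For the upper bound in Corollary 3, ratio 1/c means

$$-\mathcal L(t'\mid r)\le-\tfrac1c\mathcal L(t^*\mid r)-\big(1-\tfrac1c\big)\kappa m\alpha .$$

It remains to note that $-\kappa m\alpha\le-\kappa m\alpha_0\le R\kappa m|\beta|\le-R\,\mathcal L(t^*\mid r)$.

For the lower bound, every model in the construction above has $M_{ip}=1$. So α₀ = α = β − 1/(2σ²). For σ² > 1/(2π), we have β < 0 and

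$$R':=\frac{\alpha_0}{\beta}=1+\frac1{\sigma^2\ln(2\pi\sigma^2)} .$$

This continuous function of σ² takes every value in (1, ∞). Choose a rational σ² with R − ε < R′ ≤ R. Then

$$-\mathcal L(t\mid r)=\kappa m|\beta|\big(R'-(R'-1)\widehat G(t)\big).$$

By Theorem 1(b), every factor below

$$\frac{R'-(R'-1)(1/c+\varepsilon)}{1+\varepsilon(R'-1)}$$

is NP-hard. This expression tends to 1/c + (1 − 1/c)R as ε → 0. ∎

### A.3 Proof of Theorem 2(b) and the Reduction in 2(d)

Take a system of equations $x_k=x_l$ and $x_k\ne x_l$ in Boolean variables, with k ≠ l. Create one numerical attribute per variable, with domain and candidates {0, 1}. Let all n = κ complete tuples be zero on these attributes, so that Δₖ = xₖ.

Each tuple tests a uniformly random equation. The test is Δₖ − Δₗ for an equality and Δₖ + Δₗ − 1 for an inequality. Then val(x) is the fraction of satisfied equations.

Håstad [5] shows that it is NP-hard to distinguish an optimal fraction of at least 12/16 − ε from one of at most 11/16 + ε. Lemma 4 transfers this gap to the normalized gain, and hence to a gap in likelihood. This proves (b).

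Max-Cut is the case with only inequalities, and its optimal fraction is at least 1/2. By Lemma 4, ratio γ for the gain gives ratio γ − 4ε for Max-Cut, for any fixed ε > 0. ∎

### A.4 Proof of Theorem 2(c)

Let q = 2^d be the largest power of two not exceeding s/2. Then q ≥ 4 and q > s/4. Apply Theorem 5 with $C=C_{2,d}$, written multiplicatively in {±1}^q, and with a small ζ ≤ (2/3)^q. Note that |C| = 2q ≤ c. List every constraint twice, which changes neither case.

**Construction.** Choose a map j : [κ] → [q] that takes each value at least once and at most ⌈κ/q⌉ ≤ 2κ/q times.

Create an incomplete attribute $A_e$ for each constraint e. Its candidates represent the 2q vectors $a\in b^eC$, which are the local assignments satisfying e. Represent a by a string of length κ over the alphabet {1, …, κ, #}. Position i holds the letter i if a[j(i)] = 1, and holds # otherwise.

For i ∈ [κ], let $t_i[A_e]$ be the one-letter string i. Its edit distance to the string of a is κ − 1 if a[j(i)] = 1, and κ otherwise. The normalization in [12] is 2·dist/(κ + 1 + dist), which is strictly increasing in dist. Hence a[j(i)] is an affine function of the distance to tᵢ on $A_e$.

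Write $a_e$ for the vector chosen on $A_e$. The tuple tᵢ, with j = j(i), draws e uniformly. It then draws e′ uniformly among the constraints with $v_j^{e'}=v_j^e$, and applies the test $(a_e[j]-a_{e'}[j])/2$. Both e and e′ are marginally uniform. Two copies of a constraint can fail this test, so Lemma 4 applies.

**Yes case.** On each satisfied constraint, use the restriction of the good assignment. Every tuple then has passing probability at least 1 − 2ζ.

**No case.** Fix any imputation. For v ∈ Vⱼ, let f(v) ∈ [−1, 1] be the average of $a_e[j]$ over the constraints with $v_j^e=v$. The tuple tᵢ has passing probability $\frac12\big(1+\mathbb E_ef(v_{j(i)}^e)^2\big)$. Therefore

$$\mathrm{val}\le\frac12+\frac Qq,\qquad\text{where}\quad Q=\sum_{j=1}^q\mathbb E_ef(v_j^e)^2=\sum_{j=1}^q\mathbb E_e\big[a_e[j]f(v_j^e)\big].$$

Fix y ∈ C. The function $z\mapsto\prod_j(1+y_jz_j/2)$ on {±1}^q has mean 1 and takes values in [0, (3/2)^q]. So every assignment x with values ±1 satisfies

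$$\mathbb E_e\prod_j\Big(1+\tfrac12y_jb_j^e\,x(v_j^e)\Big)\le1+\zeta(3/2)^q\le2 .$$

The variables of a constraint are distinct, so the left side is multilinear in x. The bound therefore also holds with f in place of x.

Each $a_e$ equals $b^ey$ for some y ∈ C, and all the products are positive. Summing over y gives

$$\mathbb E_e\prod_j\Big(1+\tfrac12a_e[j]f(v_j^e)\Big)\le2|C|=4q .$$

Apply Jensen's inequality, together with ln(1 + z) ≥ z − z² for |z| ≤ 1/2. This gives Q/2 − Q/4 ≤ ln(4q). Hence

$$\mathrm{val}\le\frac12+\frac{4\ln(4q)}q<\frac12+\frac{16\ln(2s)}s .$$

The last inequality is strict. Taking ζ and the error in Lemma 4 small enough completes the proof. ∎

### A.5 Proof of Lemma 6

The residual $z_{ip}$ is a constant plus a sum of functions of single attributes. Shift each of these functions so that its maximum and minimum over Dₖ are opposite. This gives

$$z_{ip}(t)=\sum_{k=0}^m\rho_ky_k,\qquad\rho_k\ge0 .$$

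Here y₀ is a constant sign. For k ≥ 1 with ρₖ > 0, the function yₖ is affine in Δₖ(·, tᵢ), has values in [−1, 1], and attains both endpoints. Omit the indices with ρₖ = 0.

The attributes vary independently, so $\max_t|z_{ip}(t)|=\sum_k\rho_k$. Therefore

$$2\sigma_{ip}^2H_{ip}=\Big(\sum_k\rho_k\Big)^2-\Big(\sum_k\rho_ky_k\Big)^2=\sum_{k,l}\rho_k\rho_l\,(1-y_ky_l).$$

Summands with k = l, or with an index 0, are unary terms. In each other summand, 1 − yₖyₗ is twice the pair term with f = yₖ and g = −yₗ.

If c = 2, every yₖ takes only the values ±1. Each (1 − yₖyₗ)/2 is then the indicator of an equation modulo 2. ∎

### A.6 Proof of Proposition 7

By Lemma 6, it suffices to show that the mean of each term is at least 1/c times its value at any given imputation. For unary terms this is clear.

For a pair term evaluated at (a, b), the required inequality is affine in f and in g. We may thus assume that both take values ±1. If f(a) ≠ g(b), there is nothing to prove. Otherwise, let P and P′ be the fractions of candidates on which f and g, respectively, take this common value. Both lie in [1/c, 1], and the mean of the term is PP′ + (1 − P)(1 − P′).

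This expression is bilinear, so its minimum is at a corner. The corner values are 1, 1/c, 1/c and $c^{-2}+(1-1/c)^2\ge1/2$. All are at least 1/c.

Now let S\* attain $\mathcal L(t^*\mid r)$. Step 3 of Algorithm 1 never decreases the conditional expectation. By the choice of S,

$$\mathcal L(t'\mid r)\ge\sum_{i\in S}\mathbb E\,\mathcal L(t\mid t_i)\ge\sum_{i\in S^*}\mathbb E\,\mathcal L(t\mid t_i)\ge\sum_{i\in S^*}\sum_p\Big(\alpha_{ip}+\frac{H_{ip}(t^*)}c\Big).$$

Subtracting κmα and using $\alpha_{ip}\ge\alpha$ gives G(t′) ≥ G(t\*)/c.

The means and variances of all distances take O(nmc) operations, and those of all residuals take O(nm²). When Aₖ is being fixed, the conditional expectation for each i ∈ S is a quadratic polynomial in Δₖ(·, tᵢ). Its coefficients, and the later updates of the residual moments, cost O(m). Each attribute thus costs O(κ(m + c)). ∎

### A.7 Proof of Proposition 8

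Write ‖h‖ for the norm in L²(μₖ). We first record that, in both modes,

$$\theta^2\exp(6\lambda)\le\eta^2/200.\tag{3}$$

In mode I this follows from exp(6η²) ≤ 2. In mode II it follows from $(\ln c)\,c^{6\eta^2-1}\le1$.

**Step 1: moment bounds.** Let Πₖ be the orthogonal projection onto Uₖ. The definition of $w_{k,a}$ gives

$$|w_{k,a}|^2\le B,\qquad\mathbb E_a[h(a)w_{k,a}]=T_k\Pi_k(h\mathbf 1_{\rm reg}).\tag{4}$$

The last vector has norm at most ‖h‖. For d ≥ 1, expand the first d − 1 factors of $w_{k,a}^{\otimes d}$ in coordinates, and apply this bound to each coordinate. We obtain

$$\big|\mathbb E_a[h(a)w_{k,a}^{\otimes d}]\big|^2\le\mathbb E_a\big[h(a)^2|w_{k,a}|^{2(d-1)}\big]\le B^{d-1}\|h\|^2.\tag{5}$$

A Gaussian integration gives

$$\mathbb E_\xi K_k(a)=0,\qquad\mathbb E_\xi[K_k(a)K_l(b)]=\exp\big(\theta^2\langle w_{k,a},w_{l,b}\rangle\big)-1.\tag{6}$$

Put $X_h=\mathbb E_a[h(a)K_k(a)]$. Nelson's hypercontractive inequality [10] states that the Gaussian noise operator with correlation 1/√3 is a contraction from L² to L⁴. This operator maps the version of $X_h$ with parameter √3·θ to $X_h$ itself. By (5) and (6),

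$$(\mathbb EX_h^4)^{1/2}\le\sum_{d\ge1}\frac{(3\theta^2)^d}{d!}B^{d-1}\|h\|^2\le\tau^2\|h\|^2,\qquad\tau^2:=3\theta^2\exp(3\lambda).\tag{7}$$

Taking h = 1 shows that Pr[Jₖ = 0] ≤ τ⁴. By (3), τ⁴ ≤ η²θ²/4.

**Step 2: the easy terms.** The target ratio is less than 0.505. By (2), a unary term keeps at least a 1 − 2η fraction of its relaxed value, which suffices.

Consider a pair term given by f and g. In mode II we may assume that they take values ±1. Indeed, for a fixed vector solution, the claimed inequality is affine in each of them, and the rounding does not depend on them.

Let $\bar f,\bar g$ be the means under μₖ and μₗ. Put $\tilde f=f-\bar f$ and $\tilde g=g-\bar g$. These have norm at most 1 and absolute value at most 2. Let ν = 1 − u be the relaxed value of the term. Let $I=(1+\bar f\bar g)/2$ be its value under independent sampling from μₖ and μₗ.

If I ≥ 0.51ν, then (2) gives an expectation of at least (1 − 2η)²I ≥ 0.505ν. So assume that I < 0.51ν.

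On [−1, 1]² we have |f − g| ≤ 1 − fg. Taking expectations under $p_{kl}$ gives $|\bar f-\bar g|\le2u$. Hence $\bar f\bar g\ge-(\bar f-\bar g)^2/4\ge-u^2$, and

$$0.01\nu>I-\frac\nu2=\frac{u+\bar f\bar g}2\ge\frac{u\nu}2 .$$

It follows that u < 0.02 and $u+\bar f\bar g<0.02$. Consequently,

$$I\ge\frac\nu2+0.49u,\qquad\mathbb E_{p_{kl}}[\tilde f\tilde g]=1-2u-\bar f\bar g>0.96.\tag{8}$$

**Step 3: removing the truncation.** Let $X=\mathbb E_a[\tilde f(a)K_k(a)]$ and $Y=\mathbb E_b[\tilde g(b)K_l(b)]$. By (2), the expectation of the rounded term is

$$W=\tfrac12+\tfrac12\,\mathbb E\big[(\bar f+\eta J_kX)(\bar g+\eta J_lY)\big].$$

The event JₖJₗ = 0 has probability at most 2τ⁴. By Hölder's inequality and (7), each of |X|, |Y| and |XY| has integral at most 2τ⁴ over this event. Replacing Jₖ and Jₗ by 1 therefore changes the bracketed expectation by at most (4η + 2η²)τ⁴ ≤ τ⁴. Since X and Y have mean zero,

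$$W\ge I+\frac{\eta^2}2\,\mathbb E[XY]-\frac{\eta^2\theta^2}8.\tag{9}$$

**Step 4: the correlation.** We claim that

$$\mathbb E[XY]\ge\theta^2\big(\tfrac12-4u\exp(\lambda)\big).\tag{10}$$

*Mode I.* By (6),

$$\mathbb E[XY]=\sum_{d\ge1}\frac{\theta^{2d}}{d!}\Big\langle\mathbb E_a[\tilde f(a)w_{k,a}^{\otimes d}],\ \mathbb E_b[\tilde g(b)w_{l,b}^{\otimes d}]\Big\rangle .$$

Lemma 6 gives $\tilde f\in U_k$. By (4), the vector $\mathbb E_a[\tilde f(a)w_{k,a}]$ is within 2√δ = 0.1 of $T_k\tilde f$. The same holds for $\tilde g$, and all four vectors have norm at most 1. By (1) and (8), the summand for d = 1 is at least 0.76θ².

By (5), the other summands have total absolute value at most $\theta^2\sum_{d\ge2}\lambda^{d-1}/d!\le\theta^2\lambda$. Since λ = η², this proves (10).

*Mode II.* Using the basis of normalized indicators shows that $w_{k,a}=v_{k,a}/\mu_k(a)$ for regular a. For regular a and b, it follows that

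$$\theta^2\langle w_{k,a},w_{l,b}\rangle=\frac{\theta^2p_{kl}(a,b)}{\mu_k(a)\mu_l(b)}\in[0,\lambda].$$

By (6), there are numbers ω(a, b) ∈ [1, exp(λ)] such that

$$\mathbb E[XY]=\theta^2\sum_{a,b\ \rm regular}p_{kl}(a,b)\,\omega(a,b)\,\tilde f(a)\tilde g(b).$$

Recall that f and g take values ±1. The product $\tilde f(a)\tilde g(b)$ lies in [0, 4] when f(a) = g(b), and in [−4, 0] otherwise.

By (8), the pairs with f(a) = g(b) contribute more than 0.96 to $\sum p_{kl}\tilde f\tilde g$. Deleting the pairs with an irregular member, whose mass is at most 2δ, loses at most 8δ = 0.02. Multiplying by ω can only increase what remains.

The pairs with f(a) ≠ g(b) have mass u. They contribute at least −4u exp(λ) to the weighted sum. This proves (10).

**Step 5: conclusion.** Combining (8), (9) and (10) gives

$$W\ge\frac\nu2+\frac{\eta^2\theta^2}8+u\big(0.49-2\eta^2\theta^2\exp(\lambda)\big).$$

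The last summand is nonnegative by (3). Since ν ≤ 1, the proposition follows. ∎

### A.8 Proof of Theorem 2(a) and the Algorithm in 2(d)

Run Algorithm 2 for every S of size κ, using the mode with the larger θ. Return the imputation t′ with the highest likelihood. Let S\* attain $\mathcal L(t^*\mid r)$, and put γ = 1/2 + η²θ²/8. By Proposition 8,

$$\mathbb E\,G(t')\ge\sum_{i\in S^*}\sum_p(\alpha_{ip}-\alpha)+\gamma H_{S^*}(t^*)\ge\gamma G(t^*).$$

Here

$$\gamma-\tfrac12=\frac{\eta^4\delta}8\max\{1/\kappa,\ (\ln c)/c\}.$$

Taking γ₀ = η⁴δ/16 leaves room for the usual finite-precision errors in solving the semidefinite program and in sampling. This proves (a).

If c = 2, Lemma 6 expresses $H_S$ as a nonnegatively weighted system of equations modulo 2 in at most two variables. An auxiliary reference variable turns the one-variable equations into two-variable ones. Hyperplane rounding [4] achieves every constant ratio below $\gamma_{GW}$ on such systems. Using it in place of Algorithm 2 proves the algorithmic part of (d). ∎
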